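\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The cost of testing and learning local Hamiltonians under noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without noise, the number of queries to $e^{-iHt}$ needed to test whether an $n$-qubit Hamiltonian is $k$-local, or to learn it if it is, does not depend on $n$ when errors are measured in the normalized Frobenius norm. We determine what happens when every qubit suffers depolarizing noise of rate $p$ at state preparation and measurement, and of rate $q\leq p$ at each control pulse. For fixed locality and accuracy, tolerant testing takes $\exp(\Theta((pq^2n)^{1/5}))$ queries, up to a factor polynomial in $n$. For constant $p$ and any $q$, non-tolerant testing takes $n^{\Theta(1)}$ queries and learning takes $\Theta(\log n)$. The lower bounds hold against adaptive algorithms with unlimited quantum memory and evolution time. This answers, for local Hamiltonians, a question of Arunachalam, Dutt and Escudero Guti\'errez on robustness to noise.
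\end{abstract}

\section{Introduction}

We study whether the locality of an unknown Hamiltonian can be verified with a noisy device. Locality testing was introduced by Bluhm, Caro and Oufkir \cite{BCO}. Escudero Guti\'errez \cite{EG} showed that both tolerant testing and learning are possible with a number of queries that is independent of the system size, and the dependence of testing on the accuracy is by now well understood \cite{ADE,KL,ELZ,ACC,KK}. These testers are analyzed for noiseless devices. The one in \cite{EG} counts the Bell samples that are non-trivial on more than $k$ of the $n$ sites, while noise of rate $p$ corrupts about $pn$ sites of every sample. Arunachalam, Dutt and Escudero Guti\'errez asked whether these testing and learning protocols can be made robust to state preparation and measurement (SPAM) noise \cite[Section 1.4, Question 2]{ADE}, and suggested adapting the pulse sequences of Flammia and Wallman \cite{FW}. We show that robustness is possible and we determine its price, which is very different for learning, testing and tolerant testing.

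We write an $n$-qubit Hamiltonian as $H=\sum_{x\in\{0,1,2,3\}^n}h_x\sigma_x$, where the $\sigma_x$ are the Pauli strings, and we let $|x|$ be the number of non-zero entries of $x$. We call $H$ $k$-local if $h_x=0$ whenever $|x|>k$. Distances are measured in the norm $\norm{H}_2=(\sum_x h_x^2)^{1/2}$, and $\norm{H}_\infty$ is the operator norm. Let $\mathcal U(t)$ be conjugation by $U(t)=e^{-iHt}$, and let $\mathcal D_p(\rho)=(1-p)\rho+p\Tr[\rho]\Id_2/2$ be the depolarizing channel on one qubit. An \emph{experiment with $m$ queries} applies to the system the channel
\begin{equation*}
\mathcal D_p^{\otimes n}\circ\mathcal U(t_m)\circ(\mathcal D_q^{\otimes n}\circ\mathcal C_{m-1})\circ\mathcal U(t_{m-1})\circ\dots\circ(\mathcal D_q^{\otimes n}\circ\mathcal C_1)\circ\mathcal U(t_1)\circ\mathcal D_p^{\otimes n},
\end{equation*}
where each \emph{pulse} $\mathcal C_j$ is a layer of single-qubit unitaries. The SPAM rate $p\in(0,1/2]$ and the pulse error rate $q\in[0,p]$ are known. The number $m$, the pulses and the times $t_j\in\mathbb R$ are classical choices that may depend on earlier measurement outcomes. Between experiments, the algorithm may apply any noiseless operation to the system and to a quantum memory of any size. The case $q=0$ is the usual SPAM model with trusted single-qubit gates. Taking $m=1$ in every experiment gives arbitrary quantum algorithms whose queries are noisy at both ends.

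\begin{problem}[Noisy locality testing]\label{prob:test}
Let $0\leq\eps_1<\eps_2\leq1/2$ and $0\leq k<n$. Given experiments on a Hamiltonian with $\norm H_\infty\leq1$, decide with probability at least $2/3$ whether its distance to the $k$-local Hamiltonians is at most $\eps_1$ or more than $\eps_2$, provided that one of the two holds. The problem is \emph{tolerant} if $\eps_1>0$.
\end{problem}

\begin{problem}[Noisy local Hamiltonian learning]\label{prob:learn}
Let $0<\eps<1/2$ and $k\geq1$. Given experiments on a traceless $k$-local Hamiltonian with $\norm H_\infty\leq1$, output a $k$-local $H'$ such that $\norm{H-H'}_2\leq\eps$ with probability at least $2/3$.
\end{problem}

Our main result determines the complexity of tolerant testing.

\begin{theorem}[Tolerant testing]\label{theo:tolerant}
There is a universal constant $c>0$ such that the following holds. Let $\eps_1>0$ and put
$$\Lambda=\left((\eps_1/\eps_2)^4\,pq^2n\right)^{1/5},\qquad \ell=\log\frac1{\eps_1(\eps_2-\eps_1)}.$$
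\begin{enumerate}
\item[(i)] Problem \ref{prob:test} can be solved with $\poly(n)\exp(O(k+\ell+\ell^{4/5}\Lambda))$ queries, all with times in $[0,1]$. The classical post-processing time obeys the same bound.
\item[(ii)] If $qk\leq c\Lambda$, every algorithm that solves Problem \ref{prob:test} makes at least $c\,e^{c\Lambda}$ queries.
\end{enumerate}
\end{theorem}

Fix $k,\eps_1$ and $\eps_2$. Theorem \ref{theo:tolerant} says that SPAM noise alone can be tolerated at polynomial cost. For constant $p$, the cost stays polynomial exactly when $q=O(n^{-1/2}\log^{5/2}n)$. For $p=q$, the threshold is $n^{-1/3}\log^{5/3}n$. When both rates are positive constants, however small, the complexity is $\exp(\Theta(n^{1/5}))$. It is also $\exp(\Theta(n^{1/5}))$ for the prepare--evolve--measure protocols considered in \cite{EG}, under constant SPAM noise (Remark \ref{rem:nopulses}). The lower bound includes the case $k=0$, which is tolerant certification of the trivial dynamics, and it extends to tolerant sparsity testing (Remark \ref{rem:sparsity}).

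The tester works with the generating function $f_H(s)=\sum_{x\neq0}h_x^2e^{-s|x|}$, and the difficult quantity is $f_H(0)$. With $\poly(n)e^{O(L)}$ queries, Bell sampling gives $f_H(s)-f_H(0)$ on an imaginary segment of length $\sqrt{L/(pn)}$. An echo, made of two queries and a random pulse, gives $f_H(s)$ for real $s\gtrsim q$. Analytic continuation extends the first piece of information to real $s\lesssim L^{3/2}/\sqrt{pn}$ and the second to $s\gtrsim q/L$. These ranges meet when $L^5\approx pq^2n$.

The closest earlier result is due to O'Donnell and Sharma \cite{OS}, who build on \cite{FO}. They estimate the Pauli error rates of a general channel to constant accuracy under SPAM noise with $\poly(n)\exp(O((pn)^{1/3}))$ queries. Applied to $\mathcal U(t)$, their algorithm estimates $f_H(0)$ at that cost. For general channels, the lower bounds for classical population recovery \cite{DOS,PSW} indicate that the exponent $1/3$ cannot be improved. Our treatment of Bell samples and our use of complex analysis follow those works, and the improvement comes from the echo. An exponent $1/5$ arises from a similar balance in Chase's upper bound for trace reconstruction \cite{Chase}.

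The lower bounds for population recovery do not apply to Hamiltonians. A Pauli channel draws a new error each time that it is used, whereas a Hamiltonian is fixed and different queries to it can interfere. Our main technical contribution is a random Hamiltonian for which noise destroys this interference: no algorithm can tell whether it is resampled at every query (Claim \ref{claim:resample}). After that step we use moment matching, a standard tool in statistics (see for instance \cite{WY}). Noise is known to make other quantum testing tasks hard, such as purity testing \cite{CGK}, but we know of no earlier lower bound for locality testing in this norm that grows with $n$ at fixed $k$ and accuracy.

Our other two results show that the remaining problems are much easier, although neither of them stays independent of $n$. In both statements $p$, $k\geq1$ and the accuracy are constants, and $q\in[0,p]$ is arbitrary.

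\begin{theorem}[Non-tolerant testing]\label{theo:exact}
For $\eps_1=0$, Problem \ref{prob:test} can be solved with $O(n)$ queries and requires $\Omega(n^{1/10})$ queries. If $q$ is a positive constant, it requires $\Omega(n/\log^2n)$ queries.
\end{theorem}

\begin{theorem}[Learning]\label{theo:learn}
The query complexity of Problem \ref{prob:learn} is $\Theta(\log n)$.
\end{theorem}

Thus, even with perfect pulses, checking that a Hamiltonian is local is exponentially more expensive than learning it under the promise that it is. Theorems \ref{theo:tolerant} and \ref{theo:exact} together show that, for constant $p$ and every $q$, tolerant testing has complexity $n^{\Theta(1)}\exp(\Theta((q^2n)^{1/5}))$.

There are several SPAM-robust learners that assume a structure for the Hamiltonian, such as \cite{HTFS,XLC}. The upper bound of Theorem \ref{theo:learn} is a combination of known ideas: randomized Pauli measurements as in \cite{SF}, and the thresholding argument of Eskenazis and Ivanisvili \cite{EI} as used in \cite{EG,ADE}. We include its proof because the non-tolerant tester needs it.

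Our algorithms assume that the noise is depolarizing and has been calibrated. Our lower bounds concern uncontrolled queries. This restriction matters, because a noiseless control qubit would allow one to estimate $\Tr[U(t)]/2^n$ regardless of the noise. We leave open the exact polynomial exponent of testing when $q=0$.

\section{Preliminaries}

We use the inner product $\langle A,B\rangle=2^{-n}\Tr[A^\dagger B]$, for which the Pauli strings are orthonormal. For $A=\sum_xa_x\sigma_x$, the operators $A_{\leq k}$ and $A_{>k}$ collect the terms with $|x|\leq k$ and $|x|>k$. The distance in Problem \ref{prob:test} is then $\norm{H_{>k}}_2$. We write $\norm\cdot_\diamond$ for the diamond norm. Logarithms are natural, and $c,C$ denote positive universal constants.

For $s\geq0$, let $\mathcal T_s$ be the channel $\sigma_x\mapsto e^{-s|x|}\sigma_x$. It is a mixture of Pauli conjugations and commutes with every pulse. We have $\mathcal D_q^{\otimes n}=\mathcal T_\tau$ for $\tau=-\log(1-q)\in[q,2q]$, and likewise for $p$.

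Throughout, $P$ ranges over the $3n$ Pauli strings of weight one. A string $\sigma_x$ anticommutes with $2|x|$ of them, and for those $[\sigma_x,P]=2\sigma_xP$ has weight $|x|$. Hence
\begin{equation}\label{eq:comm}
\sum_P\big\langle[A,P],\mathcal T_s([A,P])\big\rangle=8\sum_x|x|\,|a_x|^2e^{-s|x|}.
\end{equation}
For $A=H$ the right-hand side is $-8f_H'(s)$.

Write $U(t)=\sum_xu_x\sigma_x$. In \emph{Bell sampling}, one runs a single-query experiment on one half of $n$ EPR pairs and measures the pairs in the Bell basis. Without noise the outcome is $x$ with probability $|u_x|^2$. A Pauli error on the input can be moved to the other half of the pairs. So with noise, the outcome $y$ is obtained from $x$ by replacing each entry with a uniform symbol, independently and with probability $p'=1-(1-p)^2$. Put
$$Y_j=\frac{\mathbf 1[y_j\neq0]-3p'/4}{1-p'}.$$
Given $x$, these variables are independent. As $p'\leq2p$ and $1-p'\geq1/4$, they satisfy
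\begin{equation}\label{eq:Y}
\E[Y_j\mid x]=\mathbf 1[x_j\neq0],\qquad \mathrm{Var}[Y_j\mid x]\leq24p.
\end{equation}

\section{Testing locality under noise}

This section proves Theorem \ref{theo:tolerant}(i). We begin with the two ways of measuring $f_H$. In both claims $\eta\in(0,1/2)$ and the success probability is $0.9$, which can be amplified by taking medians.

\begin{claim}\label{claim:bell}
For real $\phi$, one can estimate $f_H(i\phi)-f_H(0)$ up to error $\eta$ with $O(e^{24pn\phi^2}\eta^{-6})$ queries.
\end{claim}

\begin{proof}
Take a Bell sample and let $W=\prod_j(1+(e^{-i\phi}-1)Y_j)$. By \eqref{eq:Y}, we have $\E[W\mid x]=e^{-i\phi|x|}$ and $\E|W|^2\leq(1+24p\phi^2)^n$. Since $\norm{U(t)-\Id+itH}_2\leq t^2/2$, Cauchy--Schwarz gives $\sum_{x\neq0}\big||u_x|^2-t^2h_x^2\big|=O(t^3)$. Therefore
$$\E W-1=\sum_{x\neq0}|u_x|^2(e^{-i\phi|x|}-1)=t^2\big(f_H(i\phi)-f_H(0)\big)+O(t^3).$$
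Take $t=c\eta$ and estimate $\E W$ up to error $\eta t^2/2$ by an empirical mean.
\end{proof}

\begin{claim}\label{claim:echo}
For real $s\geq\tau$, one can estimate $f_H(s)$ up to error $\eta$ with $\poly(n/\eta)$ queries.
\end{claim}

\begin{proof}
We have $\mathcal U(t)=e^{t\mathcal L}$, where $\mathcal L=-i[H,\cdot]$ is antisymmetric and has norm at most $2$ for our inner product. Expand to second order in $t$, and use $\langle P,\mathcal L(P)\rangle=0$, $\mathcal T_s(P)=e^{-s}P$ and \eqref{eq:comm}. This gives
\begin{align*}
\sum_P\langle P,\mathcal U(t)(P)\rangle&=3n+4t^2f_H'(0)+O(nt^3),\\
\sum_P\langle P,\mathcal U(t)\mathcal T_s\mathcal U(t)(P)\rangle&=e^{-s}\big(3n+8t^2f_H'(0)\big)+8t^2f_H'(s)+O(nt^3).
\end{align*}
The channel $\mathcal T_s=\mathcal D_q^{\otimes n}\circ\mathcal T_{s-\tau}$ is a noisy random Pauli pulse. Thus each summand on the left, multiplied by $(1-p)^2$, is the mean outcome when we prepare $(\Id+P)/2^n$, run an experiment with one or two queries, and measure $P$. Taking $t=c\eta'/n$, we can estimate $f_H'(s)$ up to error $\eta'$ with $\poly(n/\eta')$ queries, for any $s\geq\tau$.

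It remains to integrate. We have $f_H(s)=f_H(s+T)-\int_s^{s+T}f_H'$, and the first term is at most $\eta/2$ for $T=\log(2/\eta)$. As $|f_H''|\leq n^2$, a Riemann sum with $\poly(n/\eta)$ points approximates the integral well enough.
\end{proof}

The next claim carries these estimates to other values of $s$. We use the convention $s/0=\infty$.

\begin{claim}\label{claim:continuation}
Let $f(s)=\sum_{w=1}^nc_we^{-sw}$ with $\sum_w|c_w|\leq2$, and let $\eta\in(0,1)$, $\phi_0>0$ and $\tau\in[0,3]$. Assume that $|f(i\phi)-f(0)|\leq\eta$ for all $\phi\in[-\phi_0,\phi_0]$, and that $|f(s)|\leq\eta$ for all real $s\geq\tau$. Then, for every $s>0$ and every $w$,
$$|f(s)-f(0)|\leq4\eta^{\frac12\min\{1,\phi_0/s\}},\qquad|f(s)|\leq2\eta^{\frac12\min\{1,s/\tau\}},\qquad|c_w|\leq2e^w\eta^c.$$
\end{claim}

\begin{proof}
On the right half-plane, $\log|f-f(0)|$ is subharmonic and at most $\log4$. The harmonic measure of the segment $[-i\phi_0,i\phi_0]$ seen from $s$ is $\frac2\pi\arctan(\phi_0/s)\geq\frac12\min\{1,\phi_0/s\}$. This proves the first bound.

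For the second we may assume that $s<\tau$. The sine maps the strip $0<\mathrm{Re}\,\xi<\pi/2$ conformally onto the right half-plane minus $[1,\infty)$, and it maps the line $\mathrm{Re}\,\xi=\pi/2$ onto $[1,\infty)$. The three lines theorem gives
$$|f(\tau\sin\xi)|\leq2\eta^{2\mathrm{Re}\,\xi/\pi}$$
on the strip. Now take $\xi=\arcsin(s/\tau)\geq s/\tau$.

The last display also holds with $3$ in place of $\tau$. The segment $\{1+i\phi:|\phi|\leq\pi\}$ is the image under $3\sin\xi$ of a compact subset of the open strip, so $|f|\leq2\eta^c$ on it. The third bound follows from $c_w=\frac{e^w}{2\pi}\int_{-\pi}^\pi f(1+i\phi)e^{iw\phi}d\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:tolerant}(i)]
Let $L=C(k+\ell+\ell^{4/5}\Lambda)$ with $C$ large, and put $\eta=e^{-L}$ and $\phi_0=\sqrt{L/(pn)}$.

\textbf{First stage: collect the data.} Take grids of spacing $\eta/(4n)$ in $[-\phi_0,\phi_0]\cap[-\pi,\pi]$ and in $[\tau,L+1]$. Estimate $f_H(i\phi)-f_H(0)$ on the first grid and $f_H(s)$ on the second, all up to error $\eta/8$. By Claims \ref{claim:bell} and \ref{claim:echo}, $\poly(n)e^{O(L)}$ queries make all the estimates correct with probability at least $2/3$. We assume from now on that they are.

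\textbf{Second stage: solve a linear program.} Accept if and only if there are $\mu_1,\dots,\mu_n\geq0$ with $\sum_w\mu_w\leq1$ and $\sum_{w>k}\mu_w\leq\eps_1^2$ such that the function $\sum_w\mu_we^{-sw}$, used in place of $f_H$, reproduces the real and imaginary parts of all the estimates up to error $\eta/8$. This program has size $\poly(n)e^{O(L)}$.

\textbf{Correctness.} If $\norm{H_{>k}}_2\leq\eps_1$, then $\mu_w=\sum_{|x|=w}h_x^2$ is feasible. Now suppose that $\norm{H_{>k}}_2>\eps_2$ and that some $\mu$ is feasible. Let
$$f(s)=f_H(s)-\sum_w\mu_we^{-sw}=\sum_wc_we^{-sw}.$$
This function is $2n$-Lipschitz on the right half-plane, has period $2\pi i$, and obeys $|f(s)|\leq2e^{-s}$ for $s\geq0$. Hence it satisfies the hypotheses of Claim \ref{claim:continuation}. Put
$$\kappa=\frac{\eps_1^2+\eps_2^2}{2\eps_1^2},\qquad s_0=\frac{L\phi_0}{6\ell},\qquad\psi(w)=e^{-\kappa s_0w}+\kappa(1-e^{-s_0w}).$$
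As $\kappa\geq1$, the function $\psi$ increases from $1$ to $\kappa$ on $[0,\infty)$. Therefore
\begin{equation}\label{eq:gap}
\frac{\eps_2^2-\eps_1^2}2=\eps_2^2-\kappa\eps_1^2\leq\sum_{w>k}c_w\psi(w)\leq|f(\kappa s_0)|+\kappa|f(0)-f(s_0)|+\kappa\sum_{w\leq k}|c_w|.
\end{equation}
We have $L\geq6\ell$ and $L\phi_0/s_0=6\ell$. We also have $L\kappa s_0/\tau\geq6\ell$, because this is equivalent to $L^5\geq36^2\ell^4\tau^2pn/\kappa^2$, and $\tau^2pn/\kappa^2\leq16\Lambda^5$. So Claim \ref{claim:continuation} bounds the three terms on the right of \eqref{eq:gap} by $2e^{-3\ell}$, $4\kappa e^{-3\ell}$ and $\kappa e^{-3\ell}$. Since $\kappa\leq1/(4\eps_1^2)$ and $e^{-\ell}\leq1/16$, their sum is at most $\frac7{64}(\eps_2-\eps_1)^2$. This contradicts \eqref{eq:gap}.
\end{proof}

\begin{remark}\label{rem:nopulses}
Pulses can be avoided. Let $\rho$ be a product of uniformly random Pauli eigenstates, so that $\E\Tr[\sigma_x\rho]\Tr[\sigma_y\rho]=\delta_{xy}3^{-|x|}$. In a single-query experiment on $\rho$, the mean of $P$ has slope $-(1-p)\Tr[\mathcal L(P)\mathcal D_p^{\otimes n}(\rho)]$ at $t=0$, which can be estimated by a finite difference. By \eqref{eq:comm}, the mean squares of these slopes add up to $-8(1-p)^2f_H'(s)$, where $e^{-s}=(1-p)^2/3$. Depolarizing $\rho$ further gives all larger $s$. The proof above then runs with $\tau=\log12$ and uses $\poly(n)\exp(O((pn)^{1/5}))$ single-query experiments for fixed $k,\eps_1,\eps_2$. For constant $p$, this matches Theorem \ref{theo:tolerant}(ii) with $q=p$.
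\end{remark}

\section{Hardness of tolerant testing}

This section proves Theorem \ref{theo:tolerant}(ii), for which we may assume that $q>0$. Strings now lie in $\F_2^n$, and $Z^x=\bigotimes_jZ^{x_j}$. For $u\geq0$, let $\theta(u)=(1-e^{-u})/2$, and let $\pi_u$ be the law of $n$ independent bits of mean $\theta(u)$. Then $\E_{x\sim\pi_u}(-1)^{x\cdot z}=e^{-u|z|}$, so $\pi_u*\pi_v=\pi_{u+v}$. Note that $\theta(u)\geq u/4$ for $u\leq1$. We put $r=\theta(q/2)\geq q/8$.

Let $\mathcal Z_u(\rho)=\E_{x\sim\pi_u}Z^x\rho Z^x$, and define $\mathcal X_u$ and $\mathcal Y_u$ similarly. These channels commute and $\mathcal X_u\mathcal Y_u\mathcal Z_u=\mathcal T_{2u}$. Hence $\mathcal D_p^{\otimes n}$ has $\mathcal Z_{p/2}$ as a factor, and we may regard every query as immediately preceded by
$$\mathcal N=\mathcal Z_{q/2}\circ\mathcal X_{q/2}.$$

We now define the hard Hamiltonians. Fix an integer $L\geq1$ and put $a_0=96/(qn)$. Call a finitely supported measure $\nu$ \emph{admissible} if its support lies in $[a_0,q/(2L)]$ and its mass $|\nu|$ is at most $2$. For a tuple $A=(x^1,\dots,x^L,b)\in(\F_2^n)^L\times\F_2^L$, write $z\in A$ if $x^j\cdot z=b_j$ for all $j$, and let $\Pi_A$ be the projector onto the span of those $|z\rangle$. If $S$ is a uniformly random subset of $[L]$, $x^S=\sum_{j\in S}x^j$ and $b_S=\sum_{j\in S}b_j$, then
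\begin{equation}\label{eq:proj}
\Pi_A=\E_S(-1)^{b_S}Z^{x^S}.
\end{equation}
Let $N_A$ be independent Poisson variables with means $\lambda_A=\int\prod_j\pi_a(x^j)\,d\nu(a)$, and set
$$F=\prod_A(\Id-2\Pi_A)^{N_A}.$$
This is a diagonal matrix with entries $F(z)=\pm1$. Summing against $\lambda_A$ amounts to integrating over $a$, averaging over independent $x^j\sim\pi_a$, and \emph{summing} over the $2^L$ values of $b$. Given $a$, the string $x^S$ has law $\pi_{a|S|}$. For admissible $\nu$ we have $a|S|\leq q/2$ and
\begin{equation}\label{eq:decay}
r\,\theta(a|S|)\,n\geq3|S|,\qquad\E_{x^S}\,e^{-q|x^S|/2}=(1-2r\theta(a|S|))^n\leq e^{-6|S|},\qquad\E_Se^{-3|S|}\leq0.53^L.
\end{equation}

\begin{claim}\label{claim:moments}
Let $\nu$ be admissible. Then $\E F=e^{-2|\nu|}\Id$, and the channel $\mathcal F_\nu(\rho)=\E[F\rho F]$ equals $\exp(\mathcal G_\nu)$, where
$$\mathcal G_\nu=4\int\E_S(\mathcal Z_{a|S|}-\id)\,d\nu(a).$$
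Moreover, $\E\norm{F-\Id}_2^2\leq4|\nu|$, and if $qk\leq L$ then $\E\norm{F_{\leq k}}_2^2\leq e^{-4|\nu|}+0.88^L$.
\end{claim}

\begin{proof}
A Poisson variable $N$ of mean $\lambda$ has $\E(-1)^N=e^{-2\lambda}$. Given $z$ and $x^1,\dots,x^L$, exactly one $b$ gives $z\in A$. So $\sum_{A\ni z}\lambda_A=|\nu|$, which yields $\E F$ and the bound on $\E\norm{F-\Id}_2^2=2-2e^{-2|\nu|}$. In the same way, $\sum_{A\ni z,z'}\lambda_A=\int\E_Se^{-a|S||z+z'|}d\nu(a)$. Only the tuples that contain exactly one of $z,z'$ affect $F(z)F(z')$, so
$$\E F(z)F(z')=\exp\Big(4\int\E_S\big(e^{-a|S||z+z'|}-1\big)d\nu(a)\Big).$$
As $\mathcal Z_u$ multiplies $|z\rangle\langle z'|$ by $e^{-u|z+z'|}$, this says that $\mathcal F_\nu=\exp(\mathcal G_\nu)$.

Equivalently, $\mathcal F_\nu=\E\mathcal Z_u$, where $u$ is a sum of independent copies of $a|S|$ with $a\sim\nu/|\nu|$, and the number of summands is Poisson with mean $4|\nu|$. Comparing Choi matrices, the mean square of the coefficient of $Z^x$ in $F$ is $\E\pi_u(x)$. The sum defining $u$ is empty with probability $e^{-4|\nu|}$. Otherwise $u$ is at least its first summand, and Markov's inequality gives $\pi_u(|x|\leq k)\leq e^{qk/2}(1-2r\theta(u))^n$. By \eqref{eq:decay}, this case contributes at most $e^{L/2}0.53^L\leq0.88^L$.
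\end{proof}

Our next goal is to show that different queries to $F$ do not interfere. The following estimate handles a string $Z^x$ that appears in two queries. It uses the phase errors of the earlier query and the bit errors of the later one.

\begin{claim}\label{claim:pair}
Let $0\leq u\leq q/2$, and let $x\sim\pi_u$ and $g,e\sim\pi_{q/2}$ be independent. Let $\psi$ be a unit vector and $V_1,V_2,W_1,W_2$ be contractions on the system and an ancilla. For $\alpha\in\{0,1\}$,
$$\left|\E\left\langle W_2X^eW_1Z^{g+\alpha x}\psi,\ V_2Z^xX^eV_1Z^{g+(1-\alpha)x}\psi\right\rangle\right|\leq\exp(-r\theta(u)n).$$
\end{claim}

\begin{proof}
Put $y=g+\alpha x$ and $v_x=V_1Z^{y+x}\psi$. The left vector depends only on $(y,e)$, and the right one is $V_2Z^xX^ev_x$. Let $x'$ be a copy of $x$ that is conditionally independent of it given $y$. By Cauchy--Schwarz, the square of the left-hand side is at most
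$$\E\norm{\E[Z^xX^ev_x\mid y,e]}^2=\E\,(-1)^{e\cdot(x+x')}\langle v_{x'},Z^{x+x'}v_x\rangle\leq\E\exp(-q|x+x'|/2),$$
where the last step averages over $e$. The triples $(x_j,x_j',y_j)$ are independent. Since $\theta(u)\leq r\leq1/2$, the probability $\gamma=\Pr[x_j=1\mid y_j]$ is always at most $1/2$, for either value of $\alpha$. Hence $\Pr[x_j\neq x_j']=2\E\gamma(1-\gamma)\geq\E\gamma=\theta(u)$, and the last expectation is at most $(1-2r\theta(u))^n$.
\end{proof}

\begin{claim}\label{claim:resample}
Let $\nu$ be admissible, and consider an algorithm that makes at most $Q$ queries to the Hamiltonian $F$. If each query uses an independent copy of $F$ instead, the mean acceptance probability changes by $O(Q^3\,0.8^L)$.
\end{claim}

\begin{proof}
We may assume that there are exactly $Q$ queries. Store the time of the next query in a register, and let $\hat t$ be the observable that reads it. If the $j$-th query uses the Hamiltonian $F_j$, it is the channel $\mathcal Q_j(\rho)=U_j\mathcal N(\rho)U_j^\dagger$, with $U_j=\exp(-i\hat t\otimes F_j)$. We absorb the remaining noise, the pulses and all other operations into fixed channels between the queries. The acceptance probability $\Phi[\mathcal Q_1,\dots,\mathcal Q_Q]$ is then multilinear, and it is bounded by the product of the diamond norms of its arguments.

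\textbf{Interpolation.} For $v\in[0,1]$, build $F_j$ from the counts $N_A^0+N_A^j$. Here all the summands are independent Poisson variables, $N_A^0$ has mean $v\lambda_A$, and $N_A^j$ has mean $(1-v)\lambda_A$ for $j\geq1$. The two situations in the claim are $v=1$ and $v=0$. Let $\Delta_j$ be the change in $\mathcal Q_j$ when the count of $A$ increases by one. A Poisson variable of mean $\lambda$ satisfies $\frac d{d\lambda}\E\varphi(N)=\E[\varphi(N+1)-\varphi(N)]$. Hence $\frac d{dv}\E\Phi=\E\sum_A\lambda_AR_A$, where
$$R_A=\Phi[\mathcal Q_1+\Delta_1,\dots,\mathcal Q_Q+\Delta_Q]-\Phi[\mathcal Q_1,\dots,\mathcal Q_Q]-\sum_j\Phi[\mathcal Q_1,\dots,\Delta_j,\dots,\mathcal Q_Q].$$
By multilinearity, $R_A$ is the sum of the terms with at least two $\Delta$'s. We fix $F_1,\dots,F_Q$ and show that $|\sum_A\lambda_AR_A|=O(Q^3\,0.8^L)$.

\textbf{Size of one insertion.} Increasing the count of $A$ turns $U_j$ into $U_j+D_j\Pi_A$, where $D_j=U_j^\dagger-U_j$ has norm at most $2$ and does not depend on $A$. Thus
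\begin{equation}\label{eq:Delta}
\Delta_j(\rho)=D_j\Pi_A\mathcal N(\rho)U_j^\dagger+U_j\mathcal N(\rho)\Pi_AD_j^\dagger+D_j\Pi_A\mathcal N(\rho)\Pi_AD_j^\dagger.
\end{equation}
Put $\omega_A=\E_Se^{-q|x^S|/2}\leq1$. By \eqref{eq:proj}, every unit vector $\psi$ satisfies $\E_{g,e}\norm{\Pi_AZ^gX^e\psi}^2\leq\omega_A$. Testing on operators of rank one, the three maps in \eqref{eq:Delta} have diamond norms at most $2\omega_A^{1/2}$, $2\omega_A^{1/2}$ and $4\omega_A$. For fixed $a$, Minkowski's inequality and \eqref{eq:decay} give $(\E\omega_A^2)^{1/2}\leq\E_Se^{-3|S|}\leq0.53^L$. Therefore
\begin{equation}\label{eq:three}
\sum_A\lambda_A\omega_A^{3/2}\leq|\nu|\,2^L\,0.53^{3L/2}\leq2\cdot0.8^L.
\end{equation}

\textbf{Terms with at least three projectors.} Group the terms with at least three $\Delta$'s by the positions of the first three. Within a group, each later position sums to the channel $\mathcal Q_j+\Delta_j$, so the group contributes $O(\omega_A^{3/2})$. Expand the terms with exactly two $\Delta$'s using \eqref{eq:Delta}. The parts that involve the third summand of \eqref{eq:Delta} are also $O(\omega_A^{3/2})$. By \eqref{eq:three}, all of these contribute $O(Q^3\,0.8^L)$ to $\sum_A\lambda_AR_A$.

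\textbf{Terms with two projectors.} There remain $4\binom Q2$ terms of the form $T(\Pi_A,\Pi_A)$. Here $T$ is bilinear, does not depend on $A$, and inserts each argument on one side of the state, in two queries $i<j$. Summing over $b$ in \eqref{eq:proj} gives
$$\sum_bT(\Pi_A,\Pi_A)=\E_S\,T(Z^{x^S},Z^{x^S}).$$
Fix $a$ and $S$. Purify everything except the Pauli errors of $\mathcal N$ in queries $i$ and $j$, and condition on the bit errors of query $i$ and the phase errors of query $j$. Up to complex conjugation, $\frac14\E_{x^S}T(Z^{x^S},Z^{x^S})$ then has the form in Claim \ref{claim:pair} with $u=a|S|$, where $\alpha=0$ if the two insertions are on the same side and $\alpha=1$ otherwise. By \eqref{eq:decay}, we obtain $|\sum_A\lambda_AT(\Pi_A,\Pi_A)|\leq8\cdot0.53^L$, which completes the proof.
\end{proof}

It remains to find two measures of very different mass whose channels $\mathcal F_\nu$ look the same through the SPAM noise. The next two claims do this.

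\begin{claim}\label{claim:matching}
For $M\geq7$, there are finitely supported measures $\nu_0,\nu_1$ on $[a_0,a_0ML^2]$ that have the same moments of orders $1,\dots,L$ and satisfy $|\nu_0|\leq7/M$ and $|\nu_1|=1+|\nu_0|$.
\end{claim}

\begin{proof}
Take the nodes $y_0=a_0$ and $y_j=a_0Mj^2$ for $j\in[L]$, with weights $c_j=\prod_{i\neq j}y_i/(y_i-y_j)$. By Lagrange interpolation, $\sum_jc_j\varphi(y_j)=\varphi(0)$ for every polynomial $\varphi$ of degree at most $L$. We have $c_0>0$ and, for $j\geq1$,
$$|c_j|=\frac1{Mj^2-1}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\leq\frac4{Mj^2}.$$
Let $\nu_1$ and $\nu_0$ be the positive and negative parts of $\sum_jc_j\delta_{y_j}$.
\end{proof}

\begin{claim}\label{claim:hide}
Let $R=\sqrt{pL/(8n)}$ and assume that $R\leq1$. If $\nu_0,\nu_1$ are admissible, are supported in $[0,R/(e^2L)]$ and have the same moments of orders $1,\dots,L$, then
$$\norm{\mathcal D_p^{\otimes n}\circ(\mathcal F_{\nu_1}-\mathcal F_{\nu_0})}_\diamond\leq16e^{-L}.$$
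\end{claim}

\begin{proof}
The map $\mathcal Z_u$ extends to an entire function of $u$. Put $r'=\theta(p/2)\geq p/8$. For complex $\zeta$ with $|\zeta|=R$, we have $\theta(p/2+\zeta)=r'+\delta$ with $|\delta|\leq R$. By Cauchy--Schwarz,
$$\norm{\mathcal Z_{p/2+\zeta}}_\diamond\leq\big(|1-r'-\delta|+|r'+\delta|\big)^n\leq\Big(1+\frac{R^2}{r'(1-r')}\Big)^{n/2}\leq e^L.$$
Cauchy's estimates give $\mathcal Z_{p/2}(\mathcal Z_u-\id)=\sum_{j\geq1}u^j\mathcal B_j$ with $\norm{\mathcal B_j}_\diamond\leq e^LR^{-j}$. Substitute $u=a|S|\leq R/e^2$ and integrate against $\nu_1-\nu_0$. The terms with $j\leq L$ cancel, and for each $u$ the others have total norm at most $e^{-L}$. Hence $\norm{\mathcal Z_{p/2}(\mathcal G_{\nu_1}-\mathcal G_{\nu_0})}_\diamond\leq16e^{-L}$. Finally, the generators commute, so
$$\mathcal F_{\nu_1}-\mathcal F_{\nu_0}=(\mathcal G_{\nu_1}-\mathcal G_{\nu_0})\int_0^1\mathcal F_{v\nu_1+(1-v)\nu_0}\,dv,$$
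and the integral is a channel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:tolerant}(ii)]
Let $M=2800(\eps_2/\eps_1)^2$, and let $L$ be the largest integer such that
$$8e^4(96M)^2L^5\leq pq^2n.$$
Then $L=\lfloor c_1\Lambda\rfloor$ for a universal $c_1>0$. If $L<40$ and $c$ is small, the theorem only asserts that one query is needed. So we assume that $L\geq40$, and then $qk\leq L$ if $c\leq c_1/2$. The choice of $L$ gives $a_0ML^3\leq R/e^2$. It also gives $L\leq pq^2n$, whence $R\leq q/2$. Thus the measures of Claim \ref{claim:matching} are admissible and satisfy the hypotheses of Claim \ref{claim:hide}. We take $H=2\eps_2F$, so that $\norm H_\infty\leq1$. A query to $H$ is a query to $F$ with a rescaled time.

\textbf{A tester separates the two ensembles.} Under $\nu_0$, Claim \ref{claim:moments} gives $\E\norm{H_{>k}}_2^2\leq112\eps_2^2/M=0.04\,\eps_1^2$. So $\norm{H_{>k}}_2\leq\eps_1$ with probability at least $0.96$. Under $\nu_1$ it gives $\E\norm{F_{\leq k}}_2^2\leq e^{-4}+0.88^{40}\leq0.03$. So with probability at least $0.96$ we have $\norm{F_{\leq k}}_2^2<3/4$, which means that $\norm{H_{>k}}_2>\eps_2$. The mean acceptance probabilities of a tester on the two ensembles therefore differ by more than $1/4$.

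\textbf{Separating them takes many queries.} Let the tester make $Q$ queries. By Claim \ref{claim:resample}, we may resample $F$ at each query at a cost of $O(Q^3\,0.8^L)$. We have $e^{-iFt}=\cos t\,\Id-i\sin t\,F$, and $\E F$ is a multiple of the identity. Hence the cross terms cancel, and a resampled query is the Pauli channel
\begin{equation}\label{eq:fresh}
\cos^2t\ \id+\sin^2t\ \mathcal F_\nu.
\end{equation}
The final noise $\mathcal D_p^{\otimes n}$ now commutes with every factor of an experiment, so it can be moved next to any query. Replacing $\nu_0$ by $\nu_1$ one query at a time, Claim \ref{claim:hide} shows that an experiment changes by at most $16Qe^{-L}$ in diamond norm. There are at most $Q$ experiments. We conclude that
$$1/4\leq O(Q^3\,0.8^L)+16Q^2e^{-L},$$
and so $Q\geq c\,e^{c\Lambda}$.
\end{proof}

\begin{remark}\label{rem:sparsity}
The same ensembles are hard for tolerant testing of $s$-sparsity, for $1\leq s\leq e^{L/2}$. Under $\nu_0$, the Hamiltonian is close to a multiple of the identity. Under $\nu_1$, write $F=\sum_x\hat F_xZ^x$. Then $\sum_x\hat F_x^4$ is the average of $\prod_{j=1}^4F(z_j)$ over $z_1+\dots+z_4=0$. The tuples $A$ that contain an odd number of the $z_j$ have total intensity at least $4|\nu_1|-2\sum_{i<j}\sum_{A\ni z_i,z_j}\lambda_A$. Each inner sum averages to $\int\Pr[x^S=0]\,d\nu_1\leq2\cdot0.53^L$, by \eqref{eq:decay}. Hence $\E\sum_x\hat F_x^4\leq e^{-8|\nu_1|}+48\cdot0.53^L$, while $\E\hat F_0^4\geq e^{-8|\nu_1|}$ by Jensen's inequality. By Cauchy--Schwarz, the $s$ largest non-identity terms have expected squared mass at most $(48s\cdot0.53^L)^{1/2}$. This tends to $0$ with $L$, so for large $L$ the proof above goes through.
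\end{remark}

\section{Learning and non-tolerant testing}

This section proves Theorems \ref{theo:learn} and \ref{theo:exact}. Implicit constants may now depend on $p$, $k$ and the accuracy. The upper bounds rely on the following inequality of Volberg and Zhang \cite{VZ}, first proved with a larger constant by Huang, Chen and Preskill \cite{HCP}.

\begin{theorem}[Non-commutative Bohnenblust--Hille inequality]\label{theo:BH}
There is a universal constant $C$ such that every $k$-local $H$ with $\norm H_\infty\leq1$ satisfies $\sum_x|h_x|^{2k/(k+1)}\leq C^k$.
\end{theorem}

\begin{claim}\label{claim:coeff}
Let $\beta>0$ be a constant and let $\norm H_\infty\leq1$. With $O(\log n)$ queries one can find, with probability $0.9$, numbers $h_x'$ for $1\leq|x|\leq k$ such that $|h_x'|\leq|h_x|$ and $|h_x-h_x'|\leq\min\{|h_x|,2\beta\}$. If $H$ is $k$-local, these numbers satisfy
\begin{equation}\label{eq:soft}
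\sum_{1\leq|x|\leq k}|h_x|\,|h_x-h_x'|\leq C^k(2\beta)^{2/(k+1)}.
\end{equation}
\end{claim}

\begin{proof}
Given $x$, choose $P$ that anticommutes with $\sigma_x$ and put $P'=-i\sigma_xP$. This is a signed Pauli string of weight $|x|$, and $\langle P',\mathcal U(t)(P)\rangle=2th_x+O(t^2)$. Prepare a product of random Pauli eigenstates, make one query with $t=c\beta$, and measure every qubit in a random Pauli basis. With probability $3^{-|x|-1}$, the preparation bases agree with $P$ and the measurement bases agree with $P'$. In that event, the product of the prepared value of $P$ and the measured value of $P'$ has mean $(1-p)^{|x|+1}\langle P',\mathcal U(t)(P)\rangle$. By Hoeffding's inequality and a union bound, $O(\log n)$ repetitions give estimates $\tilde h_x$ that are all within $\beta$ of $h_x$.

The numbers $h_x'=\mathrm{sign}(\tilde h_x)\max\{|\tilde h_x|-\beta,0\}$ have the stated properties. The bound \eqref{eq:soft} follows from Theorem \ref{theo:BH}, because $|h_x|\min\{|h_x|,2\beta\}\leq|h_x|^{2k/(k+1)}(2\beta)^{2/(k+1)}$.
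\end{proof}

For the lower bounds that hold for every $q$ we may take $q=0$, since an algorithm can add the pulse noise itself. After appending dummy experiments to a $Q$-query algorithm, we may also assume that the numbers of experiments and of queries are fixed, and both $O(Q)$. A qubit on which $H$ does not act undergoes in each experiment the \emph{idle channel} $\mathcal D_{p'}(G\,\cdot\,G^\dagger)$, where $G$ is the product of the gates applied to it.

The next claim says that SPAM noise hides a modification of one random qubit. Its proof combines a second moment argument, as in the convex-split lemma \cite{ADJ}, with the idea from noisy metrology of expanding a perturbation in the Kraus operators of the noise \cite{DKG}. The acceptance probability is extended by linearity to maps that are not channels.

\begin{claim}\label{claim:invisible}
Fix an algorithm, a set $B\subsetneq[n]$ and an index $a$, and let $i$ be uniform in $[n]\setminus B$. Replace every experiment by the tensor product of the following maps, which may depend on the descriptions of this and the earlier experiments:
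\begin{itemize}
\item on $B$, a map $\rho\mapsto\Tr_{\mathrm{env}}[V\rho W^\dagger]$, where $V$ and $W$ are contractions that do not depend on $i$;
\item on qubit $i$, a linear map $\mathcal M$ with $\norm{\mathcal M}_\diamond\leq2$;
\item on every other qubit, its idle channel.
\end{itemize}
Assume that in every run $\mathcal M$ differs from the idle channel in at most $d$ experiments, none of them after the $a$-th, and that $\Tr\circ\mathcal M=0$ in the $a$-th. Then the acceptance probability, averaged over $i$, has modulus at most $(8/p)^d/\sqrt{n-|B|}$.
\end{claim}

\begin{proof}
An idle channel has Kraus operators $K_j=\sqrt{w_j}\sigma_jG$ for $j\in\{0,1,2,3\}$, with $w_j\geq p/4$. Let $K=\sum_jK_j\otimes|j\rangle$ be its dilation. We can write $\mathcal M(\rho)=\sum_{j,l}\chi_{jl}\sigma_jG\rho G^\dagger\sigma_l$. The matrix $\chi$ is the normalized Choi matrix of $\mathcal M$ in an orthonormal basis, so $\norm\chi_\infty\leq2$. Hence $\mathcal M(\rho)=\Tr_{\mathrm{env}}[OK\rho K^\dagger]$, where $O$ acts on the environment, has entries $O_{lj}=\chi_{jl}/\sqrt{w_jw_l}$ and has norm at most $8/p$. If $\mathcal M$ is the idle channel then $O=\Id$, and if $\Tr\circ\mathcal M=0$ then $K^\dagger OK=0$.

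Purify the algorithm, keeping the description of each experiment in a register that is never modified. Let $\Psi$ be the vector obtained after $a$ experiments by applying the $V$'s on $B$ and the $K$'s on all qubits outside $B$. It does not depend on $i$, and $\norm\Psi\leq1$. Let $O_i$ be the tensor product of the operators $O$ over the first $a$ environments of qubit $i$, controlled on the descriptions. It has norm at most $(8/p)^d$ and commutes with the rest of the algorithm. So the quantity to be bounded is at most $\norm{\E_iO_i\Psi}$.

For $i\neq i'$, the operator $O_{i'}^\dagger O_i$ acts on qubit $i$ and its $a$-th environment only through a factor $O$ with $K^\dagger OK=0$. Thus the vectors $O_i\Psi$ are pairwise orthogonal, and the claim follows.
\end{proof}

In the next two proofs, $\Phi_a$ denotes the mean acceptance probability when a random Hamiltonian $H$ is used in the first $a$ experiments and the zero Hamiltonian is used afterwards.

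\begin{proof}[Proof of Theorem \ref{theo:learn}]
For the upper bound, output $H'=\sum_xh_x'\sigma_x$ from Claim \ref{claim:coeff}. The left-hand side of \eqref{eq:soft} is at least $\norm{H-H'}_2^2$, and the right-hand side is at most $\eps^2$ for a small constant $\beta$.

For the lower bound, let $H$ be the Pauli $Z$ on a uniformly random qubit. As $\eps<1/2$, a learner with $Q$ queries distinguishes $H$ from $0$ with advantage $1/3$. The difference $\Phi_a-\Phi_{a-1}$ has the form in Claim \ref{claim:invisible} with $B=\emptyset$ and $d=a$, where in the $a$-th experiment $\mathcal M$ is a difference of two channels. Summing over $a$ gives $1/3\leq(8/p)^{O(Q)}/\sqrt n$, so $Q=\Omega(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:exact}]
Write $\eps=\eps_2$.

\textbf{The algorithm.} We compare $I=\sum_x|x|h_x^2$ with the part of it that the learner can see. Run Claim \ref{claim:coeff} and let $J=\sum_x|x|h_x'^2\leq k$. If $\norm{H_{>k}}_2>\eps$, then $I\geq J+\eps^2$. If $H$ is $k$-local, then $I\leq k$, and \eqref{eq:soft} gives $I-J\leq2kC^k(2\beta)^{2/(k+1)}\leq\eps^2/4$ for a small constant $\beta$.

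To estimate $I$, take Bell samples with $t^2=\eps^2/(8(k+2))$. By \eqref{eq:Y}, the sum $\sum_jY_j$ has mean $I_t=\sum_x|x||u_x|^2$ and variance at most $24pn+nI_t$. By \eqref{eq:comm},
$$8I_t=\sum_P\norm{[U(t),P]}_2^2,\qquad8I=\sum_P\norm{[H,P]}_2^2.$$
For $E,E'\in[-1,1]$, the number $|e^{-itE}-e^{-itE'}|^2$ lies between $(1-t^2)t^2|E-E'|^2$ and $t^2|E-E'|^2$. Computing in an eigenbasis of $H$, we get $(1-t^2)I\leq I_t/t^2\leq I$. By Chebyshev's inequality, $O(n)$ samples give $\tilde I$ with $|\tilde I-I|\leq2t^2(1+I)$ with probability $0.9$. We accept if and only if $\tilde I\leq J+\eps^2/2$. In the local case, $\tilde I\leq J+\eps^2/4+2t^2(k+1)\leq J+\eps^2/2$. In the far case, $\tilde I\geq J+\eps^2-2t^2(k+2)>J+\eps^2/2$.

\textbf{Lower bound for constant $q$.} Suppose that a tester makes $Q\leq n$ queries. Take $L=\lceil20\log n\rceil$ and $\nu=\delta_{a_0}$, which is admissible for large $n$. As in the proof of Theorem \ref{theo:tolerant}(ii), we have $\norm{F_{>k}}_2>1/2$ with probability at least $0.96$, so the tester distinguishes $F$ from $0$ with constant advantage. By Claim \ref{claim:resample}, it still does so when $F$ is resampled at each query.

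Recall that $\mathcal F_\nu=\E\mathcal Z_u$, where now $\E u^2=O(L^2/n^2)$. The query \eqref{eq:fresh}, together with the factor $\mathcal Z_{q/2}$ that precedes it, can be simulated from one sample of $\E\pi_{q/2+u}$. Given a sample of $\pi_{q/2}$ instead, the same procedure simulates a query to $0$. By convexity, the relative entropy of the first distribution with respect to the second is at most
$$\frac{n\,\E(u/2)^2}{r(1-r)}=O(L^2/n).$$
Pinsker's inequality gives $Q=\Omega(n/\log^2n)$.

\textbf{Lower bound for every $q$.} Take $q=0$ and a tester with $Q$ queries. Let $N=Q^2+k+2$. We may assume that $N^2\leq n/2$, as otherwise $Q=\Omega(n^{1/4})$. Assign distinct, uniformly random qubits to the pairs $\{u,v\}\subseteq[N]$, and call these qubits active. Let $\Gamma_u$ be the Pauli string that acts on each qubit $\{u,v\}$ as $X$ if $u<v$ and as $Z$ if $u>v$. Any two of these strings overlap on one qubit and anticommute. Hence
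$$H=\frac1{\sqrt N}\sum_{u\in[N]}\Gamma_u$$
satisfies $H^2=\Id$. All its terms have weight $N-1>k$, so the tester distinguishes $H$ from $0$ with advantage $1/3$.

We bound $|\Phi_a-\Phi_{a-1}|$. If $\mathcal D_1$ is applied to all active qubits at the end of the $a$-th experiment, it no longer matters whether that experiment used $H$ or $0$. So we can pass from $\Phi_a$ to $\Phi_{a-1}$ in at most $N^2$ steps, each of which inserts or removes $\mathcal D_1$ on one active qubit $i$ at the end of that experiment. Consider one step, and condition on the positions $B$ of the other active qubits. Only two strings $\Gamma_u$ act on $i$, so
$$U(t)=\cos t\,\Id-\mathrm i\sin t\,H=\Id_i\otimes A_0+N^{-1/2}(X_i\otimes A_1+Z_i\otimes A_2),$$
where $A_0,A_1,A_2$ are contractions on $B$ that do not depend on $i$. A query to $0$ has the same form with $A_0=\Id$ and $A_1=A_2=0$.

Expand in this way all $O(Q)$ occurrences of $U(t)$ and $U(t)^\dagger$. A term that picks $A_1$ or $A_2$ in $j$ places has coefficient $N^{-j/2}$. It satisfies the hypotheses of Claim \ref{claim:invisible} with $d=j+1$, because in the $a$-th experiment the map on qubit $i$ ends with $\id-\mathcal D_1$, which annihilates the trace. Thus one step changes the mean acceptance probability by at most
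$$\frac{8/p}{\sqrt{n/2}}\Big(1+\frac{16}{p\sqrt N}\Big)^{O(Q)}=O(n^{-1/2}).$$
Summing over the steps and over $a$ gives $1/3\leq O(QN^2/\sqrt n)=O(Q^5/\sqrt n)$, so $Q=\Omega(n^{1/10})$.
\end{proof}

\end{document}
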